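\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mul}{\mathit{mul}}
\newcommand{\pull}{\mathit{pull}}
\newcommand{\rival}{\mathit{rival}}
\newcommand{\diam}{\mathit{diam}}
\newcommand{\target}{\mathit{target}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Byzantine-resilient Gathering in Oblivious Robot Networks:\\
$\Theta(kf)$ Robots under a $k$-bounded Centralized Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Gathering} asks mobile robots to reach the same point in finite time and to stay there. We consider anonymous oblivious robots that start from arbitrary positions, see all positions with their multiplicities, and execute atomic cycles. Up to $f$ of the $n$ robots are Byzantine. All robots, Byzantine ones included, are subject to a $k$-bounded scheduler. In this model $3f+1$ robots on a line are known to \emph{converge}, whatever the value of $k$. For exact gathering, the best known deterministic guarantee without full synchrony requires $n\ge 4f^2$, round-robin activations, and moves that are never interrupted. Whether round-robin allows a constant fraction of Byzantine robots was open.

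We prove that, under a $k$-bounded centralized scheduler, the number of robots needed for deterministic gathering is $\Theta(kf)$. Our algorithm works whenever $kf\le\kappa n$, for a small absolute constant $\kappa>0$. It works in every dimension, with no agreement on coordinates, with moves that the scheduler may interrupt, and with no knowledge of $k$ or $f$. On a line, or when the robots have common axes, it also allows up to $\kappa n$ simultaneous activations. Conversely, no deterministic algorithm exists when $k\ge2$ and $4\le n\le kf/2$.
\end{abstract}

\section{Introduction}

A large team of cheap robots should keep working when some of its members misbehave. The robots studied in distributed computing are very weak~\cite{SY99}. They have no names, no memory of past cycles, no messages and no common coordinate system. Each of them repeatedly looks at the positions of the others, computes a destination and moves. A \emph{Byzantine} robot looks like any other but may move anywhere.

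The two basic agreement tasks for such robots are \emph{convergence}, where the distances between correct robots must tend to zero, and \emph{gathering}, where the correct robots must actually meet. They correspond to approximate agreement and to consensus. Bouzid, Potop-Butucaru and Tixeuil~\cite{BPT09a} asked whether the weaker task tolerates more Byzantine faults than the stronger one. They showed that $3f+1$ robots on a line converge despite $f$ faults under any $k$-bounded scheduler, that is, when no robot acts more than $k$ times between two actions of another. The other half of the comparison has been missing. For $k\ge 2$ it was not known whether any number of robots can gather despite a single fault, even if the robots act one at a time. This paper supplies that half, up to a constant factor.

\paragraph{Related works}

Byzantine convergence on a line needs $2f+1$ robots under full synchrony and $3f+1$ under a $k$-bounded scheduler~\cite{BPT09a,BPT10}. It needs $5f+1$ robots under an unbounded scheduler~\cite{BPT09b}. The lower bounds in these papers concern algorithms that keep correct robots within the range of correct positions.

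Most results on Byzantine gathering are negative. Agmon and Peleg~\cite{AP06} ruled out semi-synchronous gathering for $n=3$ and $f=1$. D\'efago \emph{et al.}~\cite{DGMR06,DPR20} gave impossibility results for $k$-bounded centralized schedulers when $k\ge\lceil (n-f)/f\rceil$ and $n$ is even, and when $k\ge\lceil (n-f)/(f-1)\rceil$, $n$ is odd and $f\ge2$. Izumi \emph{et al.}~\cite{IBTW11} showed that one Byzantine robot prevents gathering under an $(n-1)$-bounded centralized scheduler, even if robots have memory and a common orientation.

On the positive side, $3f+1$ fully synchronous robots can gather in the plane~\cite{AP06}. Without full synchrony, the best result is due to Frei, Sudo and Wada~\cite{FSW26}. They analyze the rule of moving to a point of largest multiplicity, which goes back to~\cite{DGMR06}. They prove that it gathers $n\ge4f^2$ robots under round-robin activations and uninterrupted moves, and they ask whether some algorithm tolerates a constant fraction of faults in that model. They also give a $2$-bounded schedule in which one Byzantine robot defeats the rule. Their review of the literature lists no deterministic guarantee for schedulers other than the fully synchronous and round-robin ones.

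\paragraph{Our contributions}

All results concern deterministic oblivious robots with atomic cycles, exact multiplicity detection and arbitrary initial positions.
\begin{enumerate}
\item If moves are not interrupted, then $n\ge10^5kf$ robots gather under any $k$-bounded centralized scheduler, in any dimension, within a constant number of epochs (Theorem~\ref{thm:rigid}). The case $k=1$ answers the question of~\cite{FSW26}: the optimal resilience under round-robin is $\Theta(n)$.
\item If moves may be interrupted after an unknown minimum distance, gathering remains possible when $kf\le\kappa n$, for an absolute constant $\kappa>0$ (Theorem~\ref{thm:main}). On a line, or with common axes, both results allow a small constant fraction of the robots to be activated simultaneously. The second result thus holds in the model of~\cite{BPT09a} with one added restriction, a cap on simultaneous activations. Some such cap is unavoidable (Note~\ref{note:width}).
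\item The order $kf$ is optimal. We give a short self-contained impossibility proof for $k\ge2$ and $4\le n\le(\lfloor k/2\rfloor+1)f$ (Theorem~\ref{thm:lower}). It loses a factor of about two against~\cite{DPR20}, but it also covers robots with common axes and a common unit of length.
\end{enumerate}
Hence the team size needed for gathering grows linearly with $k$, whereas for convergence on a line it does not depend on $k$. For $f=1$, the scheduler bound of~\cite{IBTW11} is tight up to a constant factor. Our constants are large and we do not compute $\kappa$. Under round-robin, the condition of~\cite{FSW26} remains the better one for small $f$.

\paragraph{Outline}
Section~\ref{sec:model} defines the model. Section~\ref{sec:cns} gives necessary conditions and a sufficient condition for gathering, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:algo} presents the algorithms and their proofs. Section~\ref{sec:conclusion} lists open questions.

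\section{Preliminaries}
\label{sec:model}

There are $n$ robots, modeled as points of the Euclidean space $\R^d$, $d\ge1$. Several robots may share a point. A \emph{configuration} is the multiset $P$ of their positions, and $\mul_P(c)$ is the number of robots at the point $c$. Sums and cardinalities over multisets count repetitions. We drop the subscript $P$ when it is clear.

\subsection{System model}

We use the ATOM model~\cite{SY99,BPT09a}. At each \emph{step} a scheduler activates a nonempty set of robots. Each activated correct robot observes the current configuration, with multiplicities, and computes a destination from this snapshot alone. All correct robots run the same deterministic algorithm and compute with exact real numbers.

The snapshot is expressed in a local coordinate system centered at the observer. The adversary chooses its orthogonal axes and its unit anew at each activation. We say that the robots have \emph{common axes} if the directions and orientations of the axes are always the same for all robots. The units may still vary.

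A correct robot travels in a straight line towards its destination. The scheduler may \emph{interrupt} the move, but only after a distance $\delta>0$ that is fixed for the execution and unknown to the robots. Moves are \emph{rigid} if they are never interrupted. At most $f$ robots are Byzantine, where $f\ge1$. An activated Byzantine robot may jump to any point. A robot that is not activated does not move.

Every robot is activated infinitely often. The scheduler is \emph{$k$-bounded} if no robot is activated more than $k$ times strictly between two consecutive activations of another robot. As in~\cite{DPR20,FSW26,IBTW11}, this constraint includes the Byzantine robots. The scheduler has \emph{width} $s$ if it activates at most $s$ robots per step, and it is \emph{centralized} if $s=1$. Round-robin is the $1$-bounded centralized scheduler. Our algorithms are proved correct in each of three settings:
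\begin{itemize}
\item[(S1)] the scheduler is centralized;
\item[(S2)] $d=1$;
\item[(S3)] the robots have common axes.
\end{itemize}

We cut an execution into consecutive \emph{epochs}. An epoch ends as soon as every correct robot has been activated during it.

\begin{lem}
\label{lem:epoch}
Under a $k$-bounded scheduler, every epoch but the first contains at most $2kf$ moves of Byzantine robots.
\end{lem}

\begin{proof}
Some correct robot is activated in the last step of the epoch and in no earlier step of it. This robot was also activated in the previous epoch. So each Byzantine robot is activated at most $k$ times before the last step, and at most $k+1\le2k$ times in all.
\end{proof}

\subsection{The Byzantine Gathering Problem}

\begin{definition}[Byzantine Gathering]
An execution \emph{gathers} if there is a point at which all correct robots are located from some step on. An algorithm solves Byzantine gathering under a class of schedulers if all its executions gather, from every initial configuration and with every set of at most $f$ Byzantine robots.
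\end{definition}

\section{Conditions for deterministic gathering}
\label{sec:cns}

\subsection{Necessary conditions}

We first recall why simultaneous activations must be restricted.

\begin{note}
\label{note:width}
For even $n$ and without common axes, a $1$-bounded scheduler of unrestricted width prevents gathering even in the absence of faults. This is the classical two-robot argument~\cite{SY99,DP12}. Put $n/2$ robots on each of two points. Give the robots of a group the same coordinate system, chosen so that the other group is always seen at $(1,0,\dots,0)$. If the algorithm sends a robot to the other group, activate everybody at each step. Otherwise activate the two groups in turn. The groups never meet.
\end{note}

Next, oblivious robots that might already be gathered cannot move. The argument is the one used in~\cite[Theorem~2]{FSW26}.

\begin{lem}
\label{lem:closure}
Assume common axes, a common unit and $f<n$. In any algorithm that solves Byzantine gathering under round-robin, a robot stays still whenever its position has multiplicity at least $n-f$.
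\end{lem}

\begin{proof}
Suppose that a robot moves when its snapshot consists of $n-f$ copies of the origin and a multiset $Y$ of $f$ points. In each round, activate $f$ Byzantine robots and then the $n-f$ correct ones. Whenever a round starts with all correct robots at a point $p$, send the Byzantine robots to $p+Y$. The first correct robot then leaves $p$. This execution does not gather.
\end{proof}

\subsection{A sufficient condition}

Our algorithms have two properties that involve only one or two configurations at a time. In both definitions, the requirement must hold for all choices of local coordinate systems.

\begin{definition}[Absorbing Algorithm]
An algorithm is \emph{absorbing} if a point of multiplicity at least $0.9n$, whenever there is one, is the destination of every robot.
\end{definition}

\begin{definition}[Restless Algorithm]
\label{def:restless}
An algorithm is \emph{$\theta$-restless} if the following holds. Let $Z$ be a multiset with $|Z|\ge(1-\theta)n$, let $A,B\in Z$ satisfy $|A-B|=\diam(Z)>0$, and let $P$ and $Q$ be configurations that contain $Z$. Then a robot at $A$ observing $P$ and a robot at $B$ observing $Q$ do not both stay still.
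\end{definition}

An epoch is \emph{$\theta$-calm} if at least $(1-\theta)n$ correct robots do not move during it.

\begin{thm}
\label{thm:sufficient}
Let $\theta\le1/10$. If an algorithm is absorbing and $\theta$-restless, then every execution that contains a $\theta$-calm epoch gathers.
\end{thm}

\begin{proof}
Let $Z$ be the multiset of positions of the correct robots that do not move during the calm epoch. Every configuration of the epoch contains $Z$, and each of these robots is activated and stays still. As the algorithm is restless, $\diam(Z)=0$. So at least $0.9n$ correct robots share a point. As the algorithm is absorbing, they never leave it. Every other correct robot, at each activation, reaches this point or gets closer to it by at least $\delta$.
\end{proof}

\section{Lower bound for Byzantine-resilient gathering}
\label{sec:lower}

The following proof is a valency argument in the style of~\cite{FLP85}. The idea of letting a Byzantine robot occupy the other possible position of a correct robot comes from Izumi \emph{et al.}~\cite{IBTW11}. We add a relay by which $f$ slow Byzantine robots imitate a fast one.

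\begin{thm}
\label{thm:lower}
Let $k\ge2$ and $4\le n\le(\lfloor k/2\rfloor+1)f$. No deterministic algorithm solves Byzantine gathering under $k$-bounded centralized schedulers. This holds in every dimension, even with rigid moves, common axes and a common unit.
\end{thm}

\begin{proof}
Suppose that such an algorithm exists. Let $q=\lfloor k/2\rfloor$. By decreasing $f$ we may assume that $f=\lceil n/(q+1)\rceil$. The number $m=n-f$ of correct robots then satisfies $2\le m\le qf$ and $f\le2m$.

A \emph{state} $X=(x_1,\dots,x_m;S)$ lists the positions of the correct robots and a multiset $S$ of $f-1$ points. Byzantine robots are parked on $S$, and the remaining Byzantine robot is \emph{free}. In a \emph{turn} with parameter $z\in\R^d$, the adversary first makes the Byzantine robots occupy $S\cup\{z\}$. It then activates the robot at $x_1$, which goes to some point $x_1'$. The new state is $(x_2,\dots,x_m,x_1';S)$.

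If $f=1$, a turn needs one Byzantine activation. If $f\ge2$, order the Byzantine robots cyclically. The free robot moves to the position of its successor, and the successor then moves to $z$ and becomes free. In both cases a Byzantine robot is activated at most twice in $f$ consecutive turns. Between consecutive activations of a correct robot, any other robot is therefore activated at most $2\lceil m/f\rceil\le k$ times. Between consecutive activations of a Byzantine robot, any other robot is activated at most $\max(2,\lceil f/m\rceil)=2$ times. So every infinite sequence of turns is a $k$-bounded centralized execution, and it gathers. Let $V(X)$ be the nonempty set of gathering points of the sequences that start from $X$.

Call two states \emph{adjacent} if they differ at most in one $x_i$ or in one element of $S$. We claim that $V(X)\cap V(X')\ne\emptyset$ for adjacent $X$ and $X'$. Let the differing position be $y$ in $X$ and $y'$ in $X'$. If it is the position of the robot about to be activated, play any turn in both states. Otherwise play $z=y'$ from $X$ and $z=y$ from $X'$. The activated robot then gets the same snapshot in both executions and makes the same move. In either case the difference stays confined to the same correct robot or to the same element of $S$. Repeat this forever. Since $m\ge2$, some correct robot has the same trajectory in both executions, which proves the claim.

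By Lemma~\ref{lem:closure}, $V(X)=\{p\}$ whenever $x_1=\dots=x_m=p$. Two such states with different points $p$ are joined by a finite chain of adjacent states. By the claim, some state $X$ of the chain has $|V(X)|\ge2$.

The set $V(X)$ is the union of the sets $V(Y)$ over the states $Y$ reachable from $X$ in one turn. These states are pairwise adjacent. If all the sets $V(Y)$ were singletons, they would be equal by the claim, and $V(X)$ would be a singleton. So some $Y$ has $|V(Y)|\ge2$. By induction there is an infinite sequence of turns in which every state has at least two gathering points. In none of these states do the correct robots share a point, a contradiction.
\end{proof}

\section{Deterministic Gathering}
\label{sec:algo}

The rule of joining the largest group has a weakness. With one move, a Byzantine robot can change which of two equal groups is the larger. Each group is then activated while it appears to lead, and nobody moves. So a few Byzantine moves can waste all the activations of an epoch.

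We give each possible meeting point a \emph{score}, which rewards multiplicity and penalizes being off-center. A correct robot that joins the best point raises the best score by a constant, and a Byzantine move lowers it by at most a constant. Since scores are bounded, correct robots can make only a constant number of moves per Byzantine move in the long run. This yields a calm epoch. The scores are designed so that the two ends of a nearly static configuration cannot both be best, which makes the algorithm restless.

For a configuration $P$ and a point $c$, let
\[
\pull(c)=\Bigl|\sum_{p\in P,\ p\ne c}\frac{p-c}{|p-c|}\Bigr|,
\qquad
W(c)=\frac1n\sum_{p\in P}|p-c| .
\]
On a line, $\pull(c)$ is the difference between the numbers of robots on the two sides of $c$. Penalizing it is a graded form of the trimming used in~\cite{BPT09a}. In general it is the quantity behind the $L_1$-depth of Vardi and Zhang~\cite{VZ00}. It does not change when a robot advances straight towards $c$ without reaching it, a property that is well known for the Weber point~\cite{CFPS12}.

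The function $W$ is convex, and its smallest derivative at $c$ in a unit direction is $(\mul(c)-\pull(c))/n$. Hence
\begin{equation}
\label{eq:subgradient}
W(y)-W(c)\ \ge\ \frac{\mul(c)-\pull(c)}{n}\,|y-c|\qquad\text{for all } y,
\end{equation}
and every minimizer $z$ of $W$ satisfies $\pull(z)\le\mul(z)$.

\paragraph{Scores}
Fix a parameter $\eta\in(0,1/40]$. Let $\rival(c)$ be the larger of $(\frac12-6\eta)n$ and $\max_{y\ne c}\mul(y)$. Every point $c$ is a \emph{candidate} of type 1 and of type 2, with respective scores
\begin{align*}
\sigma_1(c)&=\mul(c)-(1-\eta)\,\pull(c),\\
\sigma_2(c)&=\mul(c)-\rival(c)-\eta n .
\end{align*}
If two distinct points $a$ and $b$ both have multiplicity greater than $n/3$, then their midpoint $c$ is also a candidate of type 3, with score
\[
\sigma_3(c)=2\eta n+\eta\,\mul(c)-\rho,
\qquad\text{where }\rho=n-\mul(a)-\mul(b)-\mul(c).
\]
There is at most one such pair $\{a,b\}$. Type 1 does most of the work. Type 3 breaks the tie between two groups of about $n/2$ robots each. Type 2 takes over when one of these groups has been partly emptied, and so prevents the same tie from forming again at half the distance.

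Let $\Phi(P)$ be the largest score of a candidate. A minimizer $z$ of $W$ has $\sigma_1(z)\ge\eta\,\mul(z)\ge0$. A candidate with a positive score is occupied or has type 3, so there are finitely many of them. Hence the maximum exists, and $0\le\Phi(P)\le n$. Scores do not depend on the coordinate system.

\paragraph{The target}
A robot computes a point $\target(P)$ as follows.
\begin{itemize}
\item If $\Phi(P)>0$, it keeps the candidates of score $\Phi(P)$, then those of smallest type, then those of largest multiplicity. It picks one of them, and the target has the type of that candidate.
\item If $\Phi(P)=0$, it picks an unoccupied point $c$ with $\pull(c)\le\eta/2$. We say that this target has type 1.
\end{itemize}
In the second case a minimizer $z$ of $W$ is unoccupied and $\pull(z)=0$. All points near $z$ then qualify, and one is found by enumerating the points with rational coordinates. So the robots never need an exact Weber point. This case does not occur for $d=1$, where the position of a median robot minimizes $W$.

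For $d=1$, the robot picks a remaining candidate nearest to itself. For $d\ge2$, it translates and rescales its snapshot so that the centroid is the origin and the diameter is 1, and picks by a fixed rule. (If the diameter is 0, there is nothing to choose.) Thus, for $d\ge2$, all correct robots activated in a step have the same target in settings (S1) and (S3). \emph{A target of $P$} means a point that some robot may pick in some coordinate system.

\begin{algorithm}[ht]
\caption{Gathering with rigid moves ($\eta=1/40$)}
\label{alg:rigid}
\begin{algorithmic}
\STATE \textbf{Actions}:
\STATE move towards $\target(P)$
\end{algorithmic}
\end{algorithm}

\paragraph{Interrupted moves}
An interrupted move need not raise any score. To limit such moves, we let a robot move only if this reduces an energy in proportion to the distance traveled. Let
\begin{equation}
\label{eq:g}
g(y,p,q)=\sqrt{\tfrac12\bigl(|y-p|^2+|y-q|^2+|p-q|^2\bigr)}
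=\sqrt{\bigl|y-\tfrac{p+q}2\bigr|^2+\tfrac34|p-q|^2}.
\end{equation}
The function $g$ is symmetric, and it is convex and $1$-Lipschitz in each argument. Let $\omega\in(0,1/10]$ be a small absolute constant, to be fixed in Lemma~\ref{lem:idle}. Put $\gamma=\omega^2$ and
\[
G(y)=\frac1{n^2}\sum_{p\in P}\sum_{q\in P}g(y,p,q),
\qquad E(y)=W(y)+\gamma\,G(y).
\]
The term $G$ is needed because $W$ is constant on the segment between two equal groups.

\begin{algorithm}[ht]
\caption{Gathering with interruptible moves ($\eta=\omega^3$), for a robot at $x$}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Functions}:
\STATE $\mathit{profitable}(x,y)$: true if $E(x)-E(y)\ge\gamma\,|x-y|/1000$.
\STATE $\mathit{split}(x,y)$: true if $x\ne y$ and each of the two closed balls of radius $|x-y|/20$ centered at $x$ and at $y$ contains at least $0.48n$ robots.
\STATE
\STATE \textbf{Actions}:
\STATE $c\leftarrow\target(P)$
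\IF{$\mathit{profitable}(x,c)$}
\STATE move towards $c$
\ELSIF{$\mathit{split}(x,c)$ and $\mathit{profitable}(x,(x+c)/2)$}
\STATE move towards $(x+c)/2$
\ELSE
\STATE stay still
\ENDIF
\end{algorithmic}
\end{algorithm}

A correct robot at $x$ with target $c\ne x$ makes a \emph{full move} if it reaches $c$. It makes a \emph{half move} if it takes the second branch of Algorithm~\ref{alg:main} and reaches $(x+c)/2$. In both algorithms, every uninterrupted move of a correct robot is of one of these two kinds.

In the rest of this section we assume that one of (S1)--(S3) holds, that $n\ge100$, and that the scheduler is $k$-bounded with width $s\le n/100$.

\subsection{Properties of the target}

The lemmas of this subsection hold for every $\eta\in(0,1/40]$. We will use that $(\frac12-6\eta)n\ge0.35n$.

\begin{lem}
\label{lem:target}
Every target $c$ satisfies $\pull(c)-\mul(c)\le10\eta n$. If $c$ has type 3, then both points $a$ and $b$ that define it have multiplicity greater than $0.35n$.
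\end{lem}

\begin{proof}
The case $\Phi=0$ is clear, so let $\Phi>0$. For type 1, $\sigma_1(c)>0$ gives $\pull(c)-\mul(c)<\eta\,\pull(c)\le\eta n$. For type 2, $\sigma_2(c)>0$ gives $\mul(c)>(\frac12-5\eta)n$, and we conclude with $\pull(c)\le n-\mul(c)$.

For type 3, let $\alpha=\mul(a)\le\beta=\mul(b)$. Since $\mul(c)<n/3$, we have
\[
\Phi+\rho=2\eta n+\eta\,\mul(c)\le\tfrac73\eta n .
\]
The points $a$ and $b$ lie in opposite directions from $c$, so $\pull(c)\le\beta-\alpha+\rho$. With $n=\alpha+\beta+\mul(c)+\rho$, this reads
\begin{equation}
\label{eq:mid}
\pull(c)-\mul(c)\le2\beta-n+2\rho .
\end{equation}
Now $\Phi\ge\sigma_1(b)\ge2\beta-n$. So the right side of \eqref{eq:mid} is at most $\Phi+2\rho\le\frac{14}3\eta n$, which proves the first assertion.

By \eqref{eq:mid} we also have $\Phi\ge\sigma_1(c)\ge n-2\beta-2\rho$, hence $\beta\ge(\frac12-\frac73\eta)n$. Suppose that $\alpha\le0.35n$. Then $\rival(b)=(\frac12-6\eta)n$ and $\sigma_2(b)\ge\frac83\eta n>\Phi$, which is impossible.
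\end{proof}

\begin{lem}
\label{lem:loss}
Moving one robot to an arbitrary point decreases $\Phi$ by at most $2$.
\end{lem}

\begin{proof}
We may assume that $\Phi>0$ before the move. Let $c$ be a target at that time. For type 1, either $\mul(c)$ is unchanged and $\pull(c)$ changes by at most 2, or each of them changes by at most 1. For type 2, each of $\mul(c)$ and $\rival(c)$ changes by at most 1. For type 3, the point $c$ remains a candidate by Lemma~\ref{lem:target}, and its score changes by at most $1+\eta$.
\end{proof}

\begin{lem}
\label{lem:gain}
Consider a step in which no move is interrupted and $j$ full moves are made. Performing only the moves of the correct robots increases $\Phi$ by at least $\eta j/2$.
\end{lem}

\begin{proof}
Suppose first that all activated correct robots have the same target $c$.

\emph{Type 1.} A half move changes neither $\mul(c)$ nor $\pull(c)$. A full move adds 1 to $\mul(c)$ and at most 1 to $\pull(c)$. So $\sigma_1(c)$ increases by at least $\eta j$, which settles the case $\Phi>0$. If $\Phi=0$, then $\sigma_1(c)\ge-\eta/2$ before the step. The new value of $\Phi$ is then at least $\max(0,\eta j-\eta/2)\ge\eta j/2$.

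\emph{Type 2.} A half move ends outside the two balls of its $\mathit{split}$ test. Its endpoint therefore holds at most $0.04n+s\le0.05n$ robots afterwards. So $\rival(c)$ does not increase, and $\sigma_2(c)$ increases by at least $j$.

\emph{Type 3.} By Lemma~\ref{lem:target}, fewer than $0.3n$ robots lie outside $\{a,b\}$. A ball centered at $c$ with $0.48n$ robots contains one of $a$ and $b$, hence both. No ball disjoint from it can contain $0.48n$ robots, so there is no half move. After the full moves, $a$ and $b$ still hold more than $0.35n-s>n/3$ robots each. Moreover $\mul(c)$ has increased by $j$ and $\rho$ has not increased. So $\sigma_3(c)$ increases by at least $\eta j$.

Suppose now that the targets differ. Then $d=1$ and $\Phi>0$. The targets have type 1, since at most one candidate of type 2 has a positive score and there is at most one candidate of type 3. All targets have the same multiplicity $h\ge1$.

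There are at most two targets. Indeed, suppose that $c_1<c_2<c_3$ are targets. Let $l_i$ and $r_i$ be the numbers of robots strictly to the left and strictly to the right of $c_i$. Then
\[
\pull(c_1)+\pull(c_3)\ge(r_1-l_1)+(l_3-r_3)=(r_1-r_3)+(l_3-l_1)\ge4h .
\]
So $\sigma_1(c_1)+\sigma_1(c_3)\le2h-4(1-\eta)h<0$, a contradiction.

Let $c$ and $c'$ be the two targets, where $c$ receives at least $j/2$ of the full moves. A robot that picks $c'$ is at least as close to $c'$ as to $c$. It is strictly on the same side of $c$ before and after its move, so it does not affect $\sigma_1(c)$. Hence $\sigma_1(c)$ increases by at least $\eta j/2$.
\end{proof}

\begin{lem}
\label{lem:full}
Consider $J$ consecutive epochs, after the first one, in which no move is interrupted. They contain at most $\frac2\eta(n+4kfJ)$ full moves.
\end{lem}

\begin{proof}
Let $F$ be the number of full moves. In each step, perform the correct moves first and then the Byzantine moves one at a time. By Lemmas~\ref{lem:epoch}, \ref{lem:loss} and~\ref{lem:gain}, $\Phi$ increases in total by at least $\eta F/2-4kfJ$. This increase is at most $n$.
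\end{proof}

The next lemma shows that a small number of robots cannot shift the target from one end of the configuration to the other.

\begin{lem}
\label{lem:ends}
Let $Z,A,B,P,Q$ be as in Definition~\ref{def:restless}, with $\theta=\eta/5$. It is impossible that $A$ is a target of $P$ and $B$ is a target of $Q$.
\end{lem}

\begin{proof}
Suppose that both are targets. They are occupied, so their scores are $\Phi(P)>0$ and $\Phi(Q)>0$. Let $M=n-|Z|\le\eta n/5$, and let $\alpha$ and $\beta$ be the multiplicities of $A$ and $B$ in $Z$. Rescale so that $u=B-A$ is a unit vector, and put
\[
C_A=\sum_{p\in Z,\ p\ne A}\frac{\ip{p-A}{u}}{|p-A|},
\qquad
C_B=\sum_{p\in Z,\ p\ne B}\frac{\ip{B-p}{u}}{|B-p|}.
\]
For $p\in Z$, both $|p-A|$ and $|B-p|$ are at most 1. The two numerators add up to 1 and each is at most 1, so both are nonnegative. Therefore
\begin{equation}
\label{eq:C}
C_A+C_B\ge n-M,\qquad C_A\ge\beta,\qquad C_B\ge\alpha .
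\end{equation}
We bound each pull from below by its component along the line $AB$. Each of the $M$ robots outside $Z$ either adds 1 to the multiplicity or changes this component by at most 1. Writing the configuration as a superscript, we get
\begin{equation}
\label{eq:sigma}
\sigma_1^P(A)\le\alpha-(1-\eta)C_A+M,
\qquad
\sigma_1^Q(B)\le\beta-(1-\eta)C_B+M .
\end{equation}
Up to exchanging the roles of $(A,P)$ and $(B,Q)$, there are three cases.

\begin{enumerate}
\item \emph{$A$ has type 3.} A point of multiplicity greater than $n/3$ belongs to $Z$. So $A$ is the midpoint of two distinct points of $Z$. These points lie in the unit ball centered at $B$, while $A$ lies on its boundary. This is impossible.

\item \emph{$A$ has type 2, and $B$ has type 1 or 2.} From $\sigma_2^P(A)>0$ we get $\alpha+M>\beta+\eta n$. So $\alpha-\beta>\frac45\eta n$, and $\beta\le n/2$. If $B$ had type 2, we would get $\beta>\alpha$ in the same way. So $B$ has type 1. By \eqref{eq:C} and \eqref{eq:sigma},
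\[
0<\sigma_1^Q(B)\le\eta\beta-(1-\eta)(\alpha-\beta)+M
\le\Bigl(\frac12-\frac{39}{40}\cdot\frac45+\frac15\Bigr)\eta n<0 .
\]

\item \emph{Both have type 1, and $\Phi(P)\le\Phi(Q)$.} Let $R=n-\alpha-\beta$. Adding the inequalities \eqref{eq:sigma} and using \eqref{eq:C} gives
\begin{equation}
\label{eq:R}
0<2\Phi(P)\le\eta n-R+3M\le1.6\,\eta n-R .
\end{equation}
In particular $R<1.6\,\eta n$. Since both scores are positive, \eqref{eq:C} and \eqref{eq:sigma} also give $|\alpha-\beta|\le\eta n+M\le1.2\,\eta n$. So $\alpha$ and $\beta$ are at least $(\frac12-1.4\eta)n>n/3$. The midpoint of $A$ and $B$ is then a candidate of type 3 in $P$, with $\rho\le R$. Hence $\Phi(P)\ge2\eta n-R$. Together with \eqref{eq:R} this gives $R\ge2.4\,\eta n$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\begin{lem}
\label{lem:absorbing}
Algorithms~\ref{alg:rigid} and~\ref{alg:main} are absorbing.
\end{lem}

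\begin{proof}
Let $\mul(c)\ge0.9n$. Then $\sigma_1(c)\ge0.8n$. There is no candidate of type 3, and all scores of other points are at most $0.1n$. So $c$ is the only target. By \eqref{eq:subgradient}, and since $G$ is $1$-Lipschitz, $E(x)-E(c)\ge(0.8-\gamma)|x-c|$ for all $x$. So $\mathit{profitable}(x,c)$ holds.
\end{proof}

\subsection{Correctness of Algorithm~\ref{alg:rigid} with rigid moves}

\begin{thm}
\label{thm:rigid}
Assume rigid moves, $n\ge10^5kf$, and a $k$-bounded scheduler of width at most $n/100$. In each of the settings (S1), (S2) and (S3), Algorithm~\ref{alg:rigid} solves Byzantine gathering within $O(1)$ epochs.
\end{thm}

\begin{proof}
Let $\theta=\eta/5=1/200$. A robot stays still only if it is at its target, so the algorithm is $\theta$-restless by Lemma~\ref{lem:ends}. It is absorbing by Lemma~\ref{lem:absorbing}.

Apply Lemma~\ref{lem:full} to the $J=5\cdot10^4$ epochs that follow the first one. One of them contains at most $80n/J+320kf\le0.0048n$ moves of correct robots. Since $f\le10^{-5}n$, this epoch is $\theta$-calm. By Theorem~\ref{thm:sufficient} the execution gathers. As moves are rigid, every correct robot has reached the gathering point by the end of this epoch.
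\end{proof}

\subsection{Correctness of Algorithm~\ref{alg:main} with interrupted moves}

We need three more facts: interruptions eventually stop, half moves are rare, and the option of staying still does not destroy restlessness.

\begin{lem}
\label{lem:finite}
If $f+s\le\gamma n/10^4$, then the correct robots travel a finite total distance. In particular, only finitely many of their moves are interrupted.
\end{lem}

\begin{proof}
Let $U_1,\dots,U_m$ be the positions of the correct robots, and let
\[
\Psi=\frac1n\sum_{i<j}|U_i-U_j|+\frac{2\gamma}{n^2}\sum_{i<j<l}g(U_i,U_j,U_l)\ \ge0 .
\]
Consider a step with configuration $P$, and perform the moves of the correct robots one after the other. Suppose that robot $i$ goes from $x$ to $x'$. Its destination is profitable, $x'$ lies on the way to it, and $E_P$ is convex. Hence $E_P(x)-E_P(x')\ge\gamma|x-x'|/1000$.

This move decreases $\Psi$ by $E'(x)-E'(x')$, where
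\[
E'(y)=\frac1n\sum_{j\ne i}|y-U_j|+\frac\gamma{n^2}\sum_{j\ne i}\ \sum_{l\ne i,j}g(y,U_j,U_l)
\]
is formed with the current positions. Call a robot \emph{quiet} if it is correct and not activated in this step. At most $f+s$ robots are not quiet. The terms indexed by one quiet robot, or by two distinct quiet robots, are the same in $E'$ and in $E_P$. In each of the two functions, the other terms are $1$-Lipschitz functions with coefficients that add up to at most
\[
\frac{f+s}{n}+\gamma\,\frac{2(f+s)n+n}{n^2}\le\frac{2(f+s)}n .
\]
So $E'-E_P$ has Lipschitz constant at most $4(f+s)/n\le\gamma/2500$, and the move decreases $\Psi$ by at least $\gamma|x-x'|/2000$. Byzantine moves do not change $\Psi$. The total distance is therefore finite. Finally, every interrupted move has length at least $\delta$.
\end{proof}

\begin{lem}
\label{lem:half}
Consider a finite sequence of consecutive steps in which no move is interrupted. If it contains $N$ moves that are full or Byzantine, then it contains at most $11N+n$ half moves.
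\end{lem}

\begin{proof}
We first show that if $N\le0.02n$, then there are at most $0.11n$ half moves. Suppose not. We may assume that the first step contains a half move, so that $\mathit{split}(a,b)$ holds at this step for some $a$ and $b$. Let $D=|a-b|$, and call the two balls of this test \emph{old}. Let $t$ be the first step at the end of which the number of half moves exceeds $0.11n$. Step $t$ contains a half move, and the number of half moves before it lies in $(0.1n,0.11n]$.

Suppose that $\mathit{split}(a',b')$ holds at some step up to and including $t$. Let $D'=|a'-b'|$, and call the two balls of this test \emph{new}. At most $0.13n$ robots have moved before this step. Each of the four balls therefore contains at least $0.35n$ robots that have not moved. Among the robots that have not moved, at most $0.04n$ lie outside the old balls, and at most $0.04n$ lie outside the new ones. So each old ball meets a new ball, and each new ball meets an old ball.

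After exchanging $a'$ and $b'$ if necessary, it follows that $|a-a'|$ and $|b-b'|$ are at most $(D+D')/20$. Hence $D'\le D+(D+D')/10$. This gives $D'\le11D/9$ and $(D+D')/20\le D/9$. Let $K$ be the closed ball of radius $D/9$ centered at $(a+b)/2$. Then $(a'+b')/2\in K$. Each new ball lies within distance $D/9+D'/20<D/5$ of $a$ or of $b$, so it is disjoint from $K$.

Thus every half move before step $t$ starts outside $K$ and ends in $K$. At most $0.02n$ moves take a robot out of $K$. So $K$ contains more than $0.08n$ robots at step $t$. But a $\mathit{split}$ test holds at that step, and its balls leave at most $0.04n$ robots for $K$. This is a contradiction.

For general $N$, cut the sequence greedily into maximal runs of steps with at most $0.02n$ full or Byzantine moves each. As $s\le0.01n$, every run but the last has more than $0.01n$ such moves. So there are at most $100N/n+1$ runs, each with at most $0.11n$ half moves.
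\end{proof}

\begin{lem}
\label{lem:idle}
There is an absolute constant $\omega\in(0,1/10]$ for which Algorithm~\ref{alg:main} is $(\eta/5)$-restless, for all $n$ and $d$.
\end{lem}

\begin{proof}
Let $Z,A,B,P,Q$ be as in Definition~\ref{def:restless}, and suppose that both robots stay still. Let $c$ be the target of the robot at $A$. We prove that $c=A$. By symmetry the target of the other robot is $B$, which contradicts Lemma~\ref{lem:ends}.

Rescale so that $u=B-A$ is a unit vector. Let $w=(A+B)/2$ and $\ell=|c-A|$. Recall that $\gamma=\omega^2$ and $\eta=\omega^3$, and put $\varepsilon=\sqrt\omega$. The notation $O(x)$ stands for a number or a vector of norm at most an absolute constant times $x$. We take $\omega$ small enough for each of the finitely many estimates below. The functions $W$, $G$ and $E$ refer to $P$.

\medskip\noindent\emph{Step 1: $Z$ consists essentially of two equal clusters.}
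We have
\begin{align}
W(y)-W(c)&\ge-10\eta\,|y-c|\quad\text{for all }y,\label{eq:near}\\
W(A)-W(c)&\le2\gamma\ell .\label{eq:flat}
\end{align}
The first line follows from \eqref{eq:subgradient} and Lemma~\ref{lem:target}. The second is trivial if $c=A$. Otherwise it holds because $\mathit{profitable}(A,c)$ is false and $G$ is $1$-Lipschitz.

Let $W_Z(y)=\frac1n\sum_{p\in Z}|y-p|$. The difference $W-W_Z$ is $\eta$-Lipschitz. By \eqref{eq:near},
\[
\frac{|Z|}{n}(\ell-2)\le W_Z(c)-W_Z(A)\le11\eta\ell ,
\]
so $\ell\le3$. Now \eqref{eq:near} and \eqref{eq:flat} give $W_Z(A)\le W_Z(y)+O(\omega^2)$ for every $y$ on the segment $[A,B]$. The same argument in $Q$ gives the same bound for $W_Z(B)$. Hence
\begin{equation}
\label{eq:twoends}
W_Z(A)-W_Z(B)=O(\omega^2),
\qquad
W_Z(A)+W_Z(B)-2W_Z(w)\le O(\omega^2).
\end{equation}
For $p\in Z$, let $r_A=|p-A|\le1$, $r_B=|p-B|\le1$ and $r=2|p-w|\le r_A+r_B$. The parallelogram law gives $r^2=2r_A^2+2r_B^2-1$. Therefore
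\[
r_A+r_B-r=\frac{1-(r_A-r_B)^2}{r_A+r_B+r}\ge\frac{1-|r_A-r_B|}{4}\ge\frac{\min(r_A,r_B)}4 .
\]
Let $Z_A$ and $Z_B$ be the points of $Z$ within distance $\omega$ of $A$ and of $B$. Call the other points of $P$ \emph{stray}. By the second part of \eqref{eq:twoends} and Markov's inequality, there are $O(\omega)n$ stray points. Thus $W_Z(A)=|Z_B|/n+O(\omega)$ and $W_Z(B)=|Z_A|/n+O(\omega)$. By the first part of \eqref{eq:twoends},
\begin{equation}
\label{eq:halves}
|Z_A|=\bigl(\tfrac12+O(\omega)\bigr)n,\qquad|Z_B|=\bigl(\tfrac12+O(\omega)\bigr)n .
\end{equation}

\medskip\noindent\emph{Step 2: $|c-B|>1/100$.}
Suppose not. Then $0.99\le\ell\le1.01$, and $\mathit{split}(A,c)$ holds by \eqref{eq:halves}. Let $y=(A+c)/2$, so that $|y-w|\le1/200$. For $(p,q)$ equal to $(A,A)$, $(A,B)$ and $(B,B)$, the values of $g(A,p,q)$ are $0,1,1$, and those of $g(w,p,q)$ are $\frac12,\frac{\sqrt3}2,\frac12$. The pairs that contain a stray point form a fraction $O(\omega)$ of all pairs. As $g$ is $1$-Lipschitz in each argument, \eqref{eq:halves} gives
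\[
G(A)-G(y)\ge G(A)-G(w)-\frac1{200}=\frac{2-\sqrt3}4-\frac1{200}+O(\omega)\ge0.05 .
\]
By convexity and \eqref{eq:near}, $W(A)-W(y)\ge\frac12(W(A)-W(c))\ge-6\eta$. So $E(A)-E(y)\ge(0.05-6\omega)\gamma$, and $\mathit{profitable}(A,y)$ holds. The robot at $A$ would move, a contradiction.

\medskip\noindent\emph{Step 3: $c$ lies almost on the segment $[A,B]$.}
Let $v=(B-c)/|B-c|$. For $p\in P$, let $u_p=(c-p)/|c-p|$ if $p\ne c$, and $u_p=v$ if $p=c$. In both cases $u_p$ is a unit vector and $c-p=|c-p|\,u_p$. By Lemma~\ref{lem:target},
\[
\sum_{p\in P}\ip{u_p}{v}\ge\mul(c)-\pull(c)\ge-10\eta n .
\]
By Step 2, $u_p=-v+O(\omega)$ for $p\in Z_B$. With \eqref{eq:halves} we obtain
\[
\sum_{p\in Z_A}|u_p-v|^2=2\sum_{p\in Z_A}\bigl(1-\ip{u_p}{v}\bigr)=O(\omega)n .
\]
So some $p_0\in Z_A$ has $u_{p_0}=v+O(\varepsilon)$. For this point,
\[
u+O(\omega)=B-p_0=|B-c|\,v+|c-p_0|\,u_{p_0}=(|B-c|+\ell)\,v+O(\varepsilon).
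\]
Hence $|B-c|+\ell=1+O(\varepsilon)$ and $v=u+O(\varepsilon)$. Using Step 2 and the Cauchy--Schwarz inequality, we conclude that
\begin{equation}
\label{eq:directions}
\ell\le0.99+O(\varepsilon),\qquad
\sum_{p\in Z_A}|u_p-u|=O(\varepsilon)n,\qquad
u_p=-u+O(\varepsilon)\ \text{ for }p\in Z_B .
\end{equation}

Write $c-A=\xi u+\zeta$ with $\xi\in\R$ and $\zeta\perp u$. For $p\in Z_B$ we have $|A-p|\ge\ip{A-p}{u_p}=|c-p|-\ip{c-A}{u_p}$. So
\begin{equation}
\label{eq:ZB}
|A-p|-|c-p|\ge\xi-O(\varepsilon)\ell .
\end{equation}
For $p\in Z_A$, put $\Delta=|u_p-u|$. We claim that
\begin{equation}
\label{eq:ZA}
|A-p|-|c-p|\ge|\zeta|-\xi-6\ell\Delta .
\end{equation}
If $\Delta>1/2$, the right side is at most $-\ell$, and the claim follows from the triangle inequality. Let $\Delta\le1/2$ and $\lambda=|c-p|$, so that $p-A=\xi u+\zeta-\lambda u_p$. Since $|p-B|\le1$, we have $\ip{p-A}{u}\ge0$. This gives $\lambda(1-\Delta)\le\xi$. Hence $\lambda\le2\ell$ and $\lambda\le\xi+2\ell\Delta$. Projecting $p-A$ on the orthogonal complement of $u$ gives $|p-A|\ge|\zeta|-2\ell\Delta$, and \eqref{eq:ZA} follows. Applied to $p_0$, the inequality $\lambda(1-\Delta)\le\xi$ also shows that $\xi\ge0$.

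For a stray point $p$ we have $|A-p|-|c-p|\ge-\ell$. Sum this bound, \eqref{eq:ZB} and \eqref{eq:ZA} over $P$, and use \eqref{eq:halves} and \eqref{eq:directions}. The terms in $\xi$ cancel up to $O(\omega)\ell$, so
\[
W(A)-W(c)\ge|\zeta|/2-O(\varepsilon)\ell .
\]
By \eqref{eq:flat}, $|\zeta|=O(\varepsilon)\ell$. Since $\xi\ge0$, we obtain
\begin{equation}
\label{eq:aligned}
c-A=\ell\,\bigl(u+O(\varepsilon)\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: $\mathit{profitable}(A,c)$ holds.}
For $p,q\in P$, write $g_A=g(A,p,q)$ and $g_c=g(c,p,q)$. By \eqref{eq:g},
\[
g_A^2-g_c^2=2\,\bigl\langle c-A,\ \tfrac{p+q}2-A\bigr\rangle-\ell^2 .
\]
We use \eqref{eq:aligned} and the bound on $\ell$ in \eqref{eq:directions} for three kinds of pairs.
\begin{itemize}
\item If $p,q\in Z_B$, then $g_A^2-g_c^2=\ell\,(2-\ell+O(\varepsilon))$ and $g_A+g_c=2-\ell+O(\varepsilon)$. So $g_A-g_c=\ell\,(1+O(\varepsilon))$.
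\item If one point is in $Z_A$ and the other in $Z_B$, then $g_A^2-g_c^2=\ell\,(1-\ell+O(\varepsilon))$ and $g_A+g_c\le3$. So $g_A-g_c\ge\ell\,(\frac1{300}-O(\varepsilon))$.
\item For all other pairs, $g_A-g_c\ge-\ell$.
\end{itemize}
By \eqref{eq:halves}, the three kinds form fractions $\frac14$, $\frac12$ and $\frac14$ of all pairs, up to $O(\omega)$. Hence $G(A)-G(c)\ge\ell\,(\frac1{600}-O(\varepsilon))$. By \eqref{eq:near}, $W(A)-W(c)\ge-10\omega\gamma\ell$. Therefore
\[
E(A)-E(c)\ge\gamma\ell\,\bigl(\tfrac1{600}-O(\varepsilon)\bigr)\ge\gamma\ell/1000 .
\]
So the destination of the robot at $A$ is $c$. As this robot stays still, $c=A$.
\end{proof}

Fix $\omega$ as in Lemma~\ref{lem:idle}, and let $\kappa=\eta^2/1000=\omega^6/1000$.

\begin{thm}
\label{thm:main}
Assume $kf\le\kappa n$ and a $k$-bounded scheduler of width at most $\kappa n$, where $\kappa>0$ is the absolute constant above. In each of the settings (S1), (S2) and (S3), and for every $\delta>0$, Algorithm~\ref{alg:main} solves Byzantine gathering.
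\end{thm}

\begin{proof}
The hypotheses imply $n\ge100$, $s\le n/100$ and $f+s\le\gamma n/10^4$. They also imply $\kappa n\ge1$, so centralized schedulers are covered. By Lemma~\ref{lem:finite}, from some epoch on no move is interrupted. Take $J=\lceil250/\eta^2\rceil$ consecutive epochs after that one, and let $F$ be their number of full moves. By Lemmas~\ref{lem:epoch}, \ref{lem:half} and~\ref{lem:full}, the number of moves of correct robots in these epochs is at most
\[
F+11(F+2kfJ)+n\ \le\ \frac{24}{\eta}(n+4kfJ)+22kfJ+n\ \le\ \frac{25n+97kfJ}{\eta}.
\]
So one of these epochs contains at most $0.1\,\eta n+0.097\,\eta n$ such moves. Since $f\le0.001\,\eta n$, this epoch is $(\eta/5)$-calm. The algorithm is absorbing by Lemma~\ref{lem:absorbing} and $(\eta/5)$-restless by Lemma~\ref{lem:idle}. By Theorem~\ref{thm:sufficient}, the execution gathers.
\end{proof}

\begin{note}
The proofs use $k$-boundedness only through Lemma~\ref{lem:epoch}. Theorems~\ref{thm:rigid} and~\ref{thm:main} therefore remain true when correct robots have arbitrary relative speeds, provided that the Byzantine robots make at most $2kf$ moves per epoch.
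\end{note}

\section{Concluding remarks}
\label{sec:conclusion}

Under a $k$-bounded centralized scheduler, oblivious robots with exact multiplicity detection can gather despite $f$ Byzantine faults once the team has size of order $kf$, and this order is necessary. What limits gathering is the number of moves that Byzantine robots can make in an epoch. A small constant fraction of $n$ is harmless, while $2n$ moves suffice to prevent gathering. Convergence on a line has no such limit~\cite{BPT09a}. Three questions remain open.
\begin{enumerate}
\item What is the exact threshold? Even for round-robin and rigid moves, the gap between the necessary condition $n>2f$~\cite{FSW26} and our sufficient condition is a large constant.
\item Can simultaneous activations be allowed for $d\ge2$ without common axes? In a symmetric configuration, robots may then pick different targets, and Lemma~\ref{lem:gain} does not apply.
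\item Does linear resilience survive when cycles are not atomic, so that a robot may head for an outdated target?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AP06}
N.~Agmon and D.~Peleg.
Fault-tolerant gathering algorithms for autonomous mobile robots.
\emph{SIAM Journal on Computing}, 36(1):56--82, 2006.

\bibitem{BPT09a}
Z.~Bouzid, M.~Gradinariu Potop-Butucaru, and S.~Tixeuil.
Optimal Byzantine-resilient convergence in oblivious robot networks.
arXiv:0905.3967, 2009.

\bibitem{BPT09b}
Z.~Bouzid, M.~Gradinariu Potop-Butucaru, and S.~Tixeuil.
Byzantine convergence in robot networks: The price of asynchrony.
In \emph{OPODIS 2009}, LNCS 5923, pages 54--70. arXiv:0908.0390.

\bibitem{BPT10}
Z.~Bouzid, M.~Gradinariu Potop-Butucaru, and S.~Tixeuil.
Optimal Byzantine-resilient convergence in uni-dimensional robot networks.
\emph{Theoretical Computer Science}, 411(34--36):3154--3168, 2010.

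\bibitem{CFPS12}
M.~Cieliebak, P.~Flocchini, G.~Prencipe, and N.~Santoro.
Distributed computing by mobile robots: Gathering.
\emph{SIAM Journal on Computing}, 41(4):829--879, 2012.

\bibitem{DGMR06}
X.~D\'efago, M.~Gradinariu, S.~Messika, and P.~Raipin-Parv\'edy.
Fault-tolerant and self-stabilizing mobile robots gathering.
In \emph{DISC 2006}, LNCS 4167, pages 46--60.

\bibitem{DPR20}
X.~D\'efago, M.~Potop-Butucaru, and P.~Raipin-Parv\'edy.
Self-stabilizing gathering of mobile robots under crash or Byzantine faults.
\emph{Distributed Computing}, 33(5):393--421, 2020.

\bibitem{DP12}
Y.~Dieudonn\'e and F.~Petit.
Self-stabilizing gathering with strong multiplicity detection.
\emph{Theoretical Computer Science}, 428:47--57, 2012.

\bibitem{FLP85}
M.~J. Fischer, N.~A. Lynch, and M.~S. Paterson.
Impossibility of distributed consensus with one faulty process.
\emph{Journal of the ACM}, 32(2):374--382, 1985.

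\bibitem{FSW26}
F.~Frei, Y.~Sudo, and K.~Wada.
Byzantine resilience of robot gathering under round-robin scheduling.
arXiv:2611.22631, 2026.

\bibitem{IBTW11}
T.~Izumi, Z.~Bouzid, S.~Tixeuil, and K.~Wada.
The BG-simulation for Byzantine mobile robots.
arXiv:1106.0113, 2011. Brief announcement in \emph{DISC 2011}, LNCS 6950, pages 330--331.

\bibitem{SY99}
I.~Suzuki and M.~Yamashita.
Distributed anonymous mobile robots: Formation of geometric patterns.
\emph{SIAM Journal on Computing}, 28(4):1347--1363, 1999.

\bibitem{VZ00}
Y.~Vardi and C.-H. Zhang.
The multivariate $L_1$-median and associated data depth.
\emph{Proceedings of the National Academy of Sciences}, 97(4):1423--1426, 2000.

\end{thebibliography}

\end{document}
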